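# Speed and direction of the final approach to equilibrium of the Ising ferromagnet on Poisson random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast, and from which direction in the plane of magnetization $m$ and energy $e$, Glauber dynamics reaches equilibrium on a Poisson random graph. The bonds are $J=1$, the field is $\theta\ge0$, all spins start at $+1$, and the limit of infinite size precedes that of long times. Let $\theta<1$, and take any mean connectivity and any finite positive temperature other than the zero-field critical one. We prove that $m_t-m_\infty=t^{o(1)}a^k/\Gamma(k+1)$, where $k=\log t/\log\cosh[\beta(1-\theta)]$ and $a$ is explicit. We also prove that $(e_t-e_\infty)/(m_t-m_\infty)$ tends to $-\sinh(2\beta\theta)/\sinh(2\beta)$, whatever the connectivity. Both laws are due to rare stars. For $\theta\ge1$ the decay is faster than any law of this form.

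---

Dynamical replica theory (DRT) uses a maximum entropy assumption to replace the Glauber dynamics of a disordered spin system by a closed flow for a few observables [1,2]. Hatchett, Pérez Castillo, Coolen and Skantzos [3] extended it to sparse graphs with random bonds or degrees, with the magnetization $m$ and the energy $e$ as observables. For the ferromagnet on a Poisson graph at low temperature, their theory relaxed much faster than their simulations, yet gave a fair account of the direction of motion in the $m$–$e$ plane. This suggests a question about the exact dynamics: how fast does $(m_t,e_t)$ reach equilibrium, and from which direction?

Rare regions control late times in diluted magnets on lattices [4,5]. Their effects have also been studied in the dilute spherical model [6], and with DRT on the diluted Bethe lattice [7]. For Poisson graphs of size $N$ and mean connectivity $c$, Mossel and Sly [8] proved that the relaxation time is $N^{\Theta(1/\log\log N)}$ when $c\tanh\beta<1$, with the lower bound coming from stars. In the ordered phase, Martinelli, Sinclair and Weitz [9] proved a uniform spectral gap on regular trees with plus boundary. Chen et al. [10] recently obtained a subpolynomial relaxation time for low temperature Potts models on Poisson trees with monochromatic boundary. The bounds of [8,10] do not fix the constant in the exponent. In this letter we find the first two terms of $\log(m_t-m_\infty)$ on both sides of the transition, together with the limiting direction of the flow. We know of no earlier result on that direction.

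The model has spins $s_i=\pm1$ on the vertices of $G(N,c/N)$, with adjacency matrix $c_{ij}$. Spin $i$ flips at rate
$$w_i(\mathbf s)=\tfrac12\Big\{1-s_i\tanh\beta\Big(\sum_jc_{ij}s_j+\theta\Big)\Big\},$$
and all spins equal $+1$ at time zero. Let $m_t$ and $e_t$ be the limits, as $N\to\infty$ at fixed $t$, of the averages of $N^{-1}\sum_is_i$ and $-N^{-1}\sum_{i<j}c_{ij}s_is_j$. Write $\Delta m_t=m_t-m_\infty$, $\Delta e_t=e_t-e_\infty$ and $B=\beta\theta$. Throughout we assume
$$c>0,\qquad0<\beta<\infty,\qquad\theta\ge0,\qquad(\theta,\,c\tanh\beta)\ne(0,1).\tag1$$
For $\theta<1$ we define
$$b_*=\log\cosh(\beta-B),\qquad k=\frac{\log t}{b_*},\qquad a=cq\,\frac{\cosh(\beta-B)}{\cosh(\beta+B)},\qquad Q_t=\frac{a^k}{\Gamma(k+1)}.$$
Here $q=e^{-c}$ if $\theta>0$. If $\theta=0$, then $q=1$ for $c\tanh\beta<1$, while for $c\tanh\beta>1$ it is the solution in $(0,1)$ of $q=e^{-c(1-q)}$.

**Theorem.** *Assume (1) and the all-plus initial state. If $\theta<1$, then as $t\to\infty$*
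$$\Delta m_t=Q_t\,t^{o(1)}=\exp\big[-k\log k+(1+\log a)k+o(k)\big],\tag2$$
$$\frac{\Delta e_t}{\Delta m_t}\longrightarrow-\frac{\sinh(2\beta\theta)}{\sinh(2\beta)}.\tag3$$
*If $\theta\ge1$, then $\Delta m_t\le\exp[-(\log t)^{5/4}]$ for all large $t$.*

The mechanism is that a vertex with $k$ leaves holds its spin for a time of about $e^{kb_*}$. Its neighbours equilibrate to that spin, and their response sets the slope. The main task is to show that nothing else, including an infinite ordered cluster, contributes as much.

We first pass to the Poisson Galton–Watson tree $\mathcal T$, with root $o$ and average $\mathbb E$. Let $|x|$ be the depth of a vertex and $d_x$ its degree. The mean number of paths of length $n$ from $o$ that are updated in order before time $t$ is at most $(ct)^n/n!$. Local convergence therefore gives
$$m_t=\mathbb E\langle s_o\rangle_t,\qquad e_t=-\tfrac12\mathbb E\sum_{y\sim o}\langle s_os_y\rangle_t,$$
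where $\langle\cdot\rangle_t$ is the law at time $t$ of the dynamics on $\mathcal T$. This law decreases stochastically to the plus state $\pi$. The cavity fields of $\pi$ are the largest solution of
$$h_{x\to v}=B+\sum_{y\sim x,\ y\ne v}u(h_{y\to x}),\qquad u(h)=\frac12\log\frac{\cosh(h+\beta)}{\cosh(h-\beta)}.$$
We write $h_x$ for the field directed towards $o$, and $h$ for a variable with the law of the field of a branch. The function $u$ is strictly concave on $[0,\infty)$, and satisfies $|u|\le\beta$, $0<u'\le\tanh\beta$ and $|(\log u')'|\le2$.

In all cases $\mathbb P(h=B)=q$. For $\theta>0$ this event says that the branch is a leaf. For $\theta=0$ the probability solves $q=e^{-c(1-q)}$, and it is below one exactly when $c\tanh\beta>1$ [11]. In that case $cq<1$.

Put $p_v=\pi(s_v=-1)\le\frac12$ and $\delta_v=\langle s_v\rangle_t-\pi(s_v)$, so that $0\le\delta_v\le2p_v$. The response of an observable $f$ to the spin at $v$ is
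$$K(v,f)=\tfrac12\big[\pi(f\mid s_v=+1)-\pi(f\mid s_v=-1)\big].$$
For $f=s_x$ we write $K(v,x)$. It equals $\prod_{i=1}^nu'(h_{v_i\to v_{i-1}})$ along the path $v=v_0,\dots,v_n=x$. Define
$$\chi_v=\sum_xK(v,x),\qquad Z_v=\sum_{x\ne v}K(v,x^-),$$
where $x^-$ is the neighbour of $x$ in the direction of $v$. Then $d_v\le Z_v$, $\chi_v\le1+Z_v$ and $\sum_xK(v,x)d_x\le2Z_v$.

We use four standard facts. Constants depend only on $c,\beta,\theta$ and on fixed auxiliary choices, and $t$ is always large.

(a) In a finite ferromagnet started from all plus, suppressing updates on a prescribed schedule raises the law stochastically. The density of the law with respect to equilibrium is increasing [12, Theorem 1.1 and Lemma 2.1]. By the FKG inequality and a limit, $\langle\cdot\mid s_v=\sigma\rangle_t$ therefore dominates $\pi(\cdot\mid s_v=\sigma)$ for $\sigma=\pm1$.

(b) In non-negative fields, magnetizations have non-positive second derivatives in the fields [13]. Pinning a finite set $P$ thus has a subadditive effect:
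$$\pi(s_x\mid s_P=+1)-\pi(s_x)\le2\sum_{v\in P}p_vK(v,x).$$

(c) Mass transport on $\mathcal T$ [14] allows us to exchange $o$ and $x$ in $\mathbb E\sum_x$. By the Mecke formula, a mean sum over embeddings of a finite rooted tree $S$ equals $c^{|S|-1}$ times the mean on $S$ with independent copies of $\mathcal T$ attached at its vertices.

(d) The relaxation time $\tau_{\rm rel}$ of a finite system $\mu$ is the best constant in $\operatorname{Var}_\mu f\le\tau_{\rm rel}\,\mathcal E(f)$, where $\mathcal E(f)=\sum_v\mu(\operatorname{Var}_vf)$. For a product it is the maximum over the factors. Changing the log-weights by at most $M$ changes it by a factor of at most $e^{2M}$. Repeatedly cutting the edges at a centroid gives $\tau_{\rm rel}\le e^{2\beta D\log_2n}$ for a tree with $n$ vertices, degrees at most $D$ and arbitrary fields (compare [15]).

The first lemma is the only place where the critical point must be excluded.

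**Lemma 1.** *There are $\alpha,\lambda>0$ such that $\kappa_n:=\mathbb E\sum_{|x|=n}K(o,x)\le Ce^{-\alpha n}$ and $\mathbb Ee^{\lambda Z_o}<\infty$.*

*Proof.* By (c), $\kappa_n=c^n\,\mathbb E\prod_{i=1}^nu'(H_i)$. Here $H_n=h^{(n)}$, $H_i=h^{(i)}+u(H_{i+1})$, and the $h^{(i)}$ are independent copies of $h$. Dropping a term $u(H_{i+1})$ can only increase the product, so $\kappa_{n+n'}\le\kappa_n\kappa_{n'}$. For the first claim it suffices to show that $\kappa_n\to0$.

This is clear if $c\tanh\beta<1$. Otherwise choose $\epsilon>0$ such that $p=\mathbb P(h<\epsilon)$ satisfies $cp<1$. Changing $h^{(n)}$ moves $H_{n-j}$ by at most $\beta\tanh^{j-1}\beta$, so it changes $\prod_{i<n}u'(H_i)$ by a bounded factor. Since $\mathbb E[hu'(h)]>0$, we obtain
$$\kappa_n\le C\,\mathbb E\sum_{|x|=n}K(o,x)h_x.$$

Split this sum according to the number of non-root vertices on the path whose field is at least $\epsilon$. We have $H_i\ge h^{(i)}$ and $hu'(h)\le\beta$. Paths with at most $\eta n$ such vertices therefore contribute at most $\beta c^n\binom n{\lfloor\eta n\rfloor}p^{(1-\eta)n}$, which tends to zero for small $\eta$.

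For the other paths, concavity gives $hu'(h)\le u(h)$, and $hu'(h)\le\rho_0u(h)$ with $\rho_0<1$ when $h\ge\epsilon$. Iterating the inequality $\sum_{y\text{ child of }x}u(h_y)\le h_x$ bounds their contribution by $\rho_0^{\eta n}\mathbb Eh$. Hence $\kappa_n\to0$.

For the second claim, expand $Z_o^r$ as a sum over vertices $x_1,\dots,x_r$. Let the path to $x_i$ add $n_i\ge0$ vertices to the tree spanned by the earlier paths. There are at most $1+\sum_jn_j$ choices for its point of attachment.

In $K(o,x_i^-)$, keep only the factors from new vertices. Lower their fields by discarding the contributions of $x_i$ and of later paths. By (c) the paths then decouple, and each contributes $c\kappa_{n_i-1}$, or $1$ if $n_i=0$. Thus
$$\mathbb EZ_o^r\le C^r\sum_{n_1,\dots,n_r}\Big(1+\sum_in_i\Big)^re^{-\alpha\sum_in_i}\le(C')^rr!.\qquad\square$$

We now classify vertices on the time scale $t$. Set
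$$L=\log t,\qquad D=\lceil L^{2/3}\rceil,\qquad\ell=\lceil C_0\log L\rceil,\qquad R=\lceil L^2\rceil,$$
where $C_0$ is a large constant. For $h\ge0$ let $b(h)=\log\cosh\max(\beta-h,0)$, and define the barrier $W_v=\sum_{x\sim v}b(h_{x\to v})$. A vertex $v$ is called

- *slow* if $W_v\ge L-L^{3/4}$;
- a *hub* if $d_v>D$;
- *irregular* if $Z_v>L^2$, or if $v$ lies in a connected set of at most $2D\ell$ vertices that contains $D$ hubs.

If $\theta\ge1$, no vertex is slow. We write $I$ for the indicator that $o$ is slow, and $\mathcal T_j$ for the branches at $o$, with fields $h_j$.

**Lemma 2.** *The root is irregular with probability at most $e^{-L^{4/3}/2}$. Now let $\theta<1$. Let $g\ge0$ be a fixed integrable function of a branch, with $\bar g=c\,\mathbb E[g;h=B]>0$, and put $Q_t(g)=\bar g^k/\Gamma(k+1)$. Then*
$$\mathbb E\Big[\mathbf 1\{W_o\ge L-2L^{3/4}\}\prod_jg(\mathcal T_j)\Big]\le Q_t(g)\,t^{o(1)}.\tag4$$
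*If $g$ is bounded, then uniformly over functions $\tilde g\ge0$,*
$$\mathbb E\Big[I\prod_jg(\mathcal T_j)\sum_i\tilde g(\mathcal T_i)\Big]\le\mathbb E[\tilde g]\,Q_t(g)\,t^{o(1)}.\tag5$$

*Proof.* Lemma 1 handles the event $Z_o>L^2$. There are at most $4^n$ rooted shapes with $n$ vertices. For each embedding, (c) says that the number of edges leaving it is Poisson with mean $cn$. If it contains $D$ hubs, this number is at least $D^2-2n$. Summing over $n\le2D\ell$ gives a probability of at most $e^{O(D\ell)-D^2}$.

For $z\ge1$, the left side of (4) is at most
$$z^{-(L-2L^{3/4})/b_*}\exp\big(c\,\mathbb E[g\,z^{b(h)/b_*}]\big).$$
We have $b(h)\le b_*$, with equality only at $h=B$. By dominated convergence the argument of the exponential is $z(\bar g+o(1))$ as $z\to\infty$. Taking $z=k/\bar g$ gives (4). Finally, (5) follows from (4) and (c), since removing one branch lowers $W_o$ by at most $b_*$. $\square$

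For $g=1$ we have $Q_t(g)=Q_tt^{O(1)}$. For $g_0=e^{-2u(h)}$ we have $Q_t(g_0)=Q_t$ and $p_o\le\prod_jg_0(\mathcal T_j)$. Note that $Q_t=e^{-\Theta(L\log L)}$ is smaller than every power of $t$.

The next two lemmas show that the system relaxes well within time $t$ once its slow and irregular vertices are frozen.

**Lemma 3.** *In a finite tree, let the vertex $w$ have a non-negative external field, and let its branches have cavity fields $h_j\ge0$. Suppose that each branch has relaxation time at most $\tau_0$, where $\tau_0\ge1$, for either value of $s_w$. Then $\tau_{\rm rel}\le C\tau_0e^{W+C\sqrt W}$, where $W=\sum_jb(h_j)$.*

*Proof.* Let $\mu^\pm$ be the law of the configuration $\eta$ on the branches given $s_w=\pm1$. Write $f_\pm=f(\pm,\cdot)$, and let $\mu(\pm)$ be the marginal of $s_w$. Then
$$\operatorname{Var}f=\sum_\pm\mu(\pm)\operatorname{Var}_{\mu^\pm}f_\pm+\mu(+)\mu(-)(\mu^+f_+-\mu^-f_-)^2,$$
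and the first term is at most $\tau_0\mathcal E(f)$.

Let $\gamma(\eta)=\min_\pm\mu(\pm,\eta)$, with total mass $|\gamma|$ and normalization $\bar\gamma$. By Cauchy–Schwarz,
$$(\mu^\pm f_\pm-\bar\gamma f_\pm)^2\le\frac{\mu(\pm)\operatorname{Var}_{\mu^\pm}f_\pm}{|\gamma|},\qquad(\bar\gamma f_+-\bar\gamma f_-)^2\le\frac{2\mathcal E(f)}{|\gamma|}.$$
Hence $\tau_{\rm rel}\le10\tau_0\,\mu(-)/|\gamma|$.

Let $s_j$ be the spins adjacent to $w$. Since $\gamma(\eta)=\mu(-,\eta)$ when $\sum_js_j\ge0$, we have $|\gamma|/\mu(-)\ge\mu^-(\sum_js_j\ge0)$. Under $\mu^-$ the $s_j$ are independent, in fields at least $-y_j$, where $y_j=\max(\beta-h_j,0)$. The last probability is therefore at least $e^{-W}$ times the mean of $e^{-\sum y_js_j}\mathbf 1\{\sum s_j\ge0\}$ over uniform spins.

By Chebyshev's inequality that mean is at least $\frac14\exp[-2(\sum y_j^2)^{1/2}]$. Finally, $\sum y_j^2\le CW$. $\square$

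**Lemma 4.** *Let $F$ be a finite connected set with no slow or irregular vertex. Freeze at $+1$ all children of its vertices that lie outside $F$. Replace the parent of its top vertex, if any, by an arbitrary field in $[-\beta,\beta]$ on that vertex; such a field is also allowed if the top vertex is $o$. Then $\tau_{\rm rel}\le t\,e^{-L^{3/4}/2}$.*

*Proof.* We adapt the variance decomposition of [9], using blocks that grow around hubs and discarding unlikely boundary conditions. By (d) we may remove the extra field at a constant cost.

Let $\mu$ be the measure on $F$, and let $\mu_A$ denote the conditional expectation that resamples the set $A$. Let $F_x$ be the subtree of $F$ with top $x$. Its cavity field satisfies $\hat h_x\ge h_x$, so the downward responses in $F$ are at most $K(x,y)$.

*Step 1: distant spins carry little information.* Let $\nu$ be the Gibbs measure of $F_x$ alone, with any extra field on $x$. Let $U\subset F_x$ lie at distance at least $\ell$ from $x$, and put $M=\nu(s_x\mid s_U)$.

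Changing one spin of $U$ changes $M$ by at most $2\beta\tanh^{\ell-1}\beta$. In a monotone coupling of the laws $\nu(\cdot\mid s_x=\pm1)$, the mean number of disagreements is at most $\chi_x\le1+L^2$. For large $C_0$ it follows that
$$\operatorname{Var}_\nu M=\operatorname{Cov}_\nu(M,s_x)=\tfrac12\big[\nu(M\mid+)-\nu(M\mid-)\big]\operatorname{Var}_\nu s_x\le L^{-20}\operatorname{Var}_\nu s_x.\tag6$$

*Step 2: blocks.* For $v\in F$, let $\Lambda_v$ be the smallest set that contains $v$ and all vertices of $F$ within distance $\ell$ below $v$ or below any hub of $\Lambda_v$. It contains fewer than $D$ hubs. Otherwise the paths to the first $D$ hubs found would make $v$ irregular.

Degrees in $F$ are at most $L^2$. So $\Lambda_v$ has depth at most $D\ell$, and $\log|\Lambda_v|=O(\log^2L)$. Let $U_v$ consist of the vertices of $F_v\setminus\Lambda_v$ whose parent is in $\Lambda_v$.

For each child $x\in F$ of a hub in $\Lambda_v$, let $h_x^U$ be its cavity field given the spins on $U_v$. Let $G_v$ be the event that $\tanh h_x^U\ge\tanh\hat h_x-L^{-2}$ for all these $x$, of which there are at most $DL^2$.

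Given any spins outside $F_x$, the law on $F_x$ has density at most $e^{2\beta}$ with respect to the measure of $F_x$ alone. Under the latter, $\tanh h_x^U$ has mean $\tanh\hat h_x$ and, by (6), variance at most $L^{-20}$. Chebyshev's inequality gives
$$\mu\big(G_v^c\mid s_v,\ s_{F\setminus F_v}\big)\le L^{-12}.\tag7$$

*Step 3: on $G_v$ the block relaxes quickly.* On this event $h_x^U\ge\min(h_x,\beta)-CL^{-2}$. Cut the edge from each hub of $\Lambda_v$ to its parent. Every component now has at most one hub, at its top. The fields of the remaining children of hubs have changed by at most $\beta D$ in total.

Add external fields at these children to bring their cavity fields up to at least $\min(h_x,\beta)$. The added fields total $O(D)$, so by (d) both modifications cost a factor $e^{O(D)}$.

Components and branches without hubs have relaxation time at most $\tau_0=e^{O(D\log^2L)}$, again by (d). Each hub has a non-negative external field and is not slow, so Lemma 3 applies with $W\le L-L^{3/4}$. On $G_v$ the relaxation time of $\Lambda_v$ is therefore at most $\tau_1=\exp(L-\frac23L^{3/4})$.

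*Step 4: summation.* Put $V_v=\|\mu_{F_v\setminus v}f-\mu_{F_v}f\|^2$, with the norm of $L^2(\mu)$. For a connected set $A\subset F_v$ containing $v$,
$$\|\mu_{F_v\setminus A}f-\mu_{F_v}f\|^2\le\sum_{w\in A}V_w.\tag8$$
To see this, reveal the spins of $A$ one at a time, parents first. By the Markov property, the martingale increment at $w$ is a conditional expectation of $\mu_{F_w\setminus w}f-\mu_{F_w}f$. In particular, $\operatorname{Var}f\le\sum_{v\in F}V_v$.

Let $\hat s$ be $s_v$ standardized under $\mu_{F_v}$, so that $V_v=\|\mu_{F_v}(f\hat s)\|^2$. Decompose it as
$$\hat s=\mathbf 1_{G_v}(\hat s-\mu_{\Lambda_v}\hat s)+\psi,\qquad\psi=\mathbf 1_{G_v}\mu_{\Lambda_v}\hat s+\mathbf 1_{G_v^c}\hat s.$$
Within $F_v$, the function $\psi$ depends only on the spins of $A_v=\Lambda_v\cup U_v$. It satisfies $\mu_{F_v}\psi=0$ and, by (6) and (7), $\mu_{F_v}\psi^2\le2L^{-12}$. Cauchy–Schwarz and (8) give
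$$V_v\le2\mu\big(\mathbf 1_{G_v}\operatorname{Var}_{\Lambda_v}f\big)+4L^{-12}\sum_{w\in A_v}V_w.$$
Each vertex belongs to at most $D\ell+2\le L$ of the sets $A_v$. Summing over $v$ and using Step 3 yields $\sum_vV_v\le4L\tau_1\mathcal E(f)$. $\square$

To turn this into a bound on the magnetization, define
$$\omega_x=\sum_{v\text{ slow}}p_vK(v,x)+\xi_x,\qquad\xi_x=e^{-L^2}+\sum_{\substack{v\text{ irregular, or}\\ \operatorname{dist}(v,x)\ge R/2}}K(v,x).$$
Mass transport, Cauchy–Schwarz and Lemmas 1 and 2 give
$$\mathbb E\xi_o\le e^{-L^{4/3}/5},\qquad\mathbb E\omega_o=\mathbb E[Ip_o\chi_o]+\mathbb E\xi_o\le Q_tt^{o(1)},\tag9$$
where the last inequality is for $\theta<1$.

**Lemma 5.** *Add a field $B_o\in[-\beta,\beta]$ at the root. Let $\langle\cdot\rangle'_t$ and $\pi'$ be the resulting dynamics and plus state, and keep $\omega$ as defined for the unperturbed tree. Then for $|x|\le R/2$,*
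$$0\le\langle s_x\rangle'_t-\pi'(s_x)\le C(\omega_x+\omega_o).$$
*In particular, by rerooting, $\delta_x\le C\omega_x$ for every $x$.*

*Proof.* Let $P$ consist of the vertices at depth $R$ and the slow or irregular vertices at smaller depth. Freezing $P$ at $+1$ raises $\langle s_x\rangle'_t$. If $x\notin P$, let $F$ be its component in $\mathcal T\setminus P$. Then $|F|\le L^{2R}$.

Censor the dynamics in stages $j=R-1,\dots,0$, each of duration $t/R$. Stage $j$ updates only vertices of depth at least $j$.

Suppose that stage $j$ starts from equilibrium conditioned on all spins of depth at most $j$ being $+1$. This is true of the first stage. The subtrees $F_v$ with $|v|=j$ then evolve independently. Each starts from its own equilibrium conditioned on $s_v=+1$, an event of probability at least $(1+e^{2\beta})^{-1}$.

By Lemma 4, each subtree ends within $C\exp(-e^{L^{3/4}/2}/R)$ of equilibrium in total variation. Up to these errors, this gives the starting condition for the next stage. The errors sum to less than $e^{-L^2}$, so (a) yields
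$$\langle s_x\rangle'_t\le\pi'(s_x\mid s_P=+1)+2e^{-L^2}.$$
This also holds trivially for $x\in P$.

By (b) and a monotone coupling, the laws of $(s_o,s_x)$ under $\pi$ and under $\pi(\cdot\mid s_P=+1)$ differ by at most $\omega_o+\omega_x$ in total variation. Tilting both by $e^{B_os_o}$ multiplies this bound by at most a constant. $\square$

Lemma 5 and (9) prove the upper bound in (2), and also the claim for $\theta\ge1$. From now on $\theta<1$.

For the lower bound we estimate how often the root flips. Let $S=\sum_{x\sim o}s_x$. The flip rate from $+1$ to $-1$ is $r=(1+e^{2\beta S+2B})^{-1}$, a decreasing function of the spins. By (a) and detailed balance, the mean rate of such flips is at all times at most
$$\pi(r\mid s_o=+1)\le2p_o\,\pi(1-r\mid s_o=-1).$$
Since $1-r\le e^{(1-\theta)(\beta S+B)}$, this is at most
$$\phi_o=2e^Bp_o\prod_j\frac{\cosh(h_j-B)}{\cosh(h_j-\beta)}.\tag{10}$$
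The mean rate of the reverse flips is no larger, because $\langle s_o\rangle_t$ decreases.

Suppose that $o$ has exactly $n$ branches, all with $h_j=B$. This has probability $e^{-c}(cq)^n/n!$. On this event $p_o\ge\frac12e^{-2B-2nu(B)}$ and $\phi_o=2e^Bp_oe^{-nb_*}$.

Take $n=\lceil k+n_0\rceil$, with the constant $n_0$ so large that $t\phi_o\le p_o/2$. The root is then negative at time $t$ with probability at most $p_o/2$, so $\delta_o\ge p_o$. Hence
$$\Delta m_t\ge\tfrac12e^{-c-2B}\,a^n/n!=Q_tt^{o(1)},$$
which completes the proof of (2).

The direction needs more, since (2) leaves a factor $t^{o(1)}$ undetermined. We show that the excess magnetization and the excess energy are carried by the same slow spins, up to an error that is smaller by a power of $t$.

**Lemma 6.** *For some $\epsilon>0$,*
$$\Delta m_t=\mathbb E[I\delta_o\chi_o]+O(Q_tt^{-\epsilon}),\qquad-\Delta e_t=\mathbb E\Big[I\delta_o\sum_{\{x,y\}}K(o,s_xs_y)\Big]+O(Q_tt^{-\epsilon}),$$
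*where the sum runs over the edges of $\mathcal T$.*

*Proof.* Let $f$ be a single spin or the product of two adjacent spins, and write $x\in f$ for its sites. Put $\delta f=\langle f\rangle_t-\pi(f)$. Monotone couplings give $|\delta f|\le\sum_{x\in f}\delta_x$ and $|K(v,f)|\le\sum_{x\in f}K(v,x)$.

Consider the measure in which $s_v$ has its law at time $t$, while the other spins are in equilibrium given $s_v$. It assigns to $f$ the mean $\pi(f)+\delta_vK(v,f)$. By (a) it is dominated by $\langle\cdot\rangle_t$. Therefore
$$r_v(x):=\delta_x-\delta_vK(v,x)\ge0,\qquad|\delta f-\delta_vK(v,f)|\le\sum_{x\in f}r_v(x).\tag{11}$$

Let $n=\lfloor\eta L\rfloor$, with $\eta$ so small that $(1+c)^n\le t^{1/4}$. Let $\Pi_x$ count the pairs of distinct slow vertices within distance $n+1$ of $x$. Distinguish whether zero, one, or several slow vertices lie within distance $n$ of the sites of $f$. Using Lemma 5 in the first case and (11) in the second, we find
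$$\Big|\delta f-\sum_{v\text{ slow}}\delta_vK(v,f)\Big|\le C\sum_{x\in f}\mathcal R_x,$$
where
$$\mathcal R_x=\sum_{\substack{v\text{ slow}\\ \operatorname{dist}(v,x)>n}}p_vK(v,x)+\min(1,\xi_x)+\Pi_x+\sum_{\substack{v\text{ slow}\\ \operatorname{dist}(v,x)\le n+1}}r_v(x).$$
By mass transport it suffices to prove $\mathbb E[(1+d_o)\mathcal R_o]\le Q_tt^{-\epsilon}$. We take the four terms in turn.

The first contributes $\mathbb E[Ip_o\sum_{|x|>n}(1+d_x)K(o,x)]$. As in Lemma 1, $\mathbb E\sum_{|x|=j}d_xK(o,x)\le(1+c)\kappa_j$. So (5) with $g=g_0$ bounds this term by $Q_tt^{-\alpha\eta+o(1)}$.

The second contributes at most $Ce^{-L^{4/3}/10}$, by (9) and Cauchy–Schwarz.

For the third, apply (c) to the tree spanned by $o$, the two slow vertices, and a vertex equal or adjacent to $o$. The shapes have total weight $t^{O(1)}$. Each slow vertex has at most three neighbours in the spanned tree, so its remaining branches have a barrier of at least $L-2L^{3/4}$. These two events are independent, and (4) gives the bound $Q_t^2t^{O(1)}$.

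The fourth contributes $\mathbb E[I\sum_{1\le|x|\le n+1}(1+d_x)r_o(x)]$. To estimate it, restart the branches from all plus at time $t-\sqrt t$, with the same updates and with $s_o$ frozen at $\sigma=\pm1$. Let $\zeta_x\ge0$ be the excess of the mean of $s_x$ at time $t$ over $\pi(s_x\mid s_o=\sigma)$, summed over $\sigma$.

If the true root spin equals $\sigma$ throughout $[t-\sqrt t,t]$, the restarted process dominates the true one. The restarted process is independent of the past. By (10), the root flips during this interval with probability at most $2\sqrt t\,\phi_o$. Hence
$$r_o(x)\le8\sqrt t\,\phi_o+\zeta_x.$$

The function $g_1=g_0\cosh(h-B)/\cosh(h-\beta)$ is bounded and has $Q_t(g_1)=Q_t/t$. By (5) and the choice of $n$, the part containing $\phi_o$ contributes at most $Q_tt^{-1/4+o(1)}$.

The quantity $\zeta_x$ depends only on the branch containing $x$. Apply Lemma 5 to that branch at time $\sqrt t$, with $B_o=\pm\beta$. It gives $\zeta_x\le C\min(1,\omega'_x+\omega'_{\rm top})$, where $\omega'$ is computed in the branch alone at that time.

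Let $\tilde g$ be the sum of $(1+d_x)\zeta_x$ over the vertices of a branch with $|x|\le n+1$. The ball of radius $n+1$ has volume with fourth moment $e^{O(n)}$. Mass transport, Cauchy–Schwarz and (9) thus give $\mathbb E\tilde g\le t^{O(1)}(Q_{\sqrt t})^{1/2}$, which is smaller than every power of $t$. Then (5) with $g=1$ shows that this part is also negligible. $\square$

We can now compute the slope. Let $X_j=\sum_{x\in\mathcal T_j}K(o,x)$. Let $Y_j$ be the sum of $K(o,s_xs_y)$ over the edges of $\mathcal T_j$ and the edge joining it to $o$. Both depend only on $\mathcal T_j$, and both have an exponential moment by Lemma 1.

If $\theta>0$ and $h_j=B$, the branch is a leaf, and
$$X_j=\frac{\sinh2\beta}{\cosh2\beta+\cosh2B},\qquad Y_j=\frac{\sinh2B}{\cosh2\beta+\cosh2B}.$$
If $\theta=0$ and $h_j=0$, all cavity fields in the branch directed towards $o$ vanish, so $Y_j=0$ by spin reversal.

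Put $\rho=\sinh2B/\sinh2\beta$ and $\Xi_j=|Y_j-\rho X_j|$. In both cases $\Xi_j=0$ whenever $h_j=B$. For small $\lambda>0$, the function $g=g_0e^{\lambda\Xi}$ is therefore integrable and has $\bar g=a$.

Fix $\epsilon'>0$, and use the inequality $y\le\epsilon'k+\lambda^{-1}e^{\lambda(y-\epsilon'k)}$. With $\delta_o\le2p_o$ and (4), it gives
$$\mathbb E\Big[I\delta_o\sum_j\Xi_j\Big]\le\epsilon'k\,\mathbb E[I\delta_o]+Q_te^{-\lambda\epsilon'k+o(k)}.$$
The last term is $o(\Delta m_t)$ by (2), as are the errors in Lemma 6.

A slow root has at least $k/2$ branches with $h_j<\beta$, so $\chi_o\ge u'(\beta)k/2$. Lemma 6 then gives $k\,\mathbb E[I\delta_o]\le C\Delta m_t$. Since $\chi_o=1+\sum_jX_j$, we conclude that
$$|\Delta e_t+\rho\,\Delta m_t|\le(1+\epsilon'k)\,\mathbb E[I\delta_o]+o(\Delta m_t)\le(C\epsilon'+o(1))\,\Delta m_t.$$
As $\epsilon'$ is arbitrary, this proves (3) and completes the proof of the theorem. $\square$

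Let us compare these laws with the closure of [3]. Linearized about equilibrium, the maximum entropy flow for $\boldsymbol\Omega=(m,e)$ reads
$$\frac{d}{dt}\delta\boldsymbol\Omega=-\mathsf E\,\mathsf C^{-1}\delta\boldsymbol\Omega.$$
Here $\mathsf C$ and $\mathsf E$ are the covariance and Dirichlet matrices, per spin, of the two extensive observables. When they are finite and positive definite, this flow decays exponentially, which by (2) is too fast for every $\theta<1$.

The linearized flow can also miss the direction. For small $c$, the $mm$ entries of both matrices come from isolated spins and agree to leading order. All other entries are $O(c)$.

To leading order the $ee$ entries come from isolated bonds. Let $x$, $y$, $z$ be the equilibrium probabilities of the bond states $++$, $+-$, $--$. The ratio $\mathsf E_{ee}/\mathsf C_{ee}$ then tends to
$$\frac1{x+z}\Big(\frac x{x+y}+\frac z{z+y}\Big)>1.$$
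As $c\to0$, the matrix $\mathsf E\mathsf C^{-1}$ therefore becomes upper triangular, with this ratio and $1$ as eigenvalues, and its slowest eigendirection has slope $O(c)$. For $0<\theta<1$, the true slope (3) is non-zero and independent of $c$.

The scale $k$ also suggests why the two Poisson examples in Fig. 3 of [3] behave so differently. Take $\theta=0$ and $t=10$. For $c=2$ at temperature $0.75$ one finds $k\approx3.3$, a common degree. For $c=3$ at temperature $2.8$ one finds $k\approx37$, a degree that practically never occurs in a graph of $10^4$ spins. This comparison is only indicative, since the theorem does not say when its asymptotic regime begins.

In summary, for $0\le\theta<1$ and away from the critical point, the late-time flow from the aligned state is governed by vertices with about $k$ minimally polarized branches. In zero field the flow arrives parallel to the $m$ axis, even in the ordered phase, where no symmetry forces this. We have not treated the critical point, other initial states or frustrated bonds, nor found the true decay law for $\theta\ge1$. Lemma 6 suggests that a closure valid at late times should include the magnetization of high-degree vertices, resolved by their barrier $W_v$.

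---

[1] A. C. C. Coolen and D. Sherrington, Phys. Rev. E **49**, 1921 (1994).

[2] G. Semerjian and M. Weigt, J. Phys. A **37**, 5525 (2004).

[3] J. P. L. Hatchett, I. Pérez Castillo, A. C. C. Coolen and N. S. Skantzos, *Dynamical replica analysis of disordered Ising spin systems on finitely connected random graphs*, arXiv:cond-mat/0504313.

[4] A. J. Bray, Phys. Rev. Lett. **60**, 720 (1988).

[5] F. Cesi, C. Maes and F. Martinelli, Commun. Math. Phys. **189**, 323 (1997).

[6] G. Semerjian and L. F. Cugliandolo, *Dynamics of dilute disordered models: a solvable case*, arXiv:cond-mat/0204613.

[7] A. Mozeika and A. C. C. Coolen, *Dynamical replica analysis of processes on finitely connected random graphs II*, arXiv:0901.0788.

[8] E. Mossel and A. Sly, Ann. Probab. **41**, 294 (2013).

[9] F. Martinelli, A. Sinclair and D. Weitz, Commun. Math. Phys. **250**, 301 (2004).

[10] Z. Chen, A. Galanis, L. A. Goldberg, X. Mifsud, P. Smolarova and X. Zhang, *Fast mixing for low-temperature Potts models via Poisson trees*, arXiv:2607.29495.

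[11] R. Lyons, Commun. Math. Phys. **125**, 337 (1989).

[12] Y. Peres and P. Winkler, *Can extra updates delay mixing?*, arXiv:1112.0603.

[13] R. B. Griffiths, C. A. Hurst and S. Sherman, J. Math. Phys. **11**, 790 (1970).

[14] D. Aldous and R. Lyons, Electron. J. Probab. **12**, 1454 (2007).

[15] N. Berger, C. Kenyon, E. Mossel and Y. Peres, Probab. Theory Relat. Fields **131**, 311 (2005).
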